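# Optimal Constants and Critical Step Densities for the Convergence of the Nelder–Mead Simplex Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine several limits of the matrix product approach to the Nelder–Mead method, for the standard coefficients and dimensions $n\ge2$. Call a step of the ordered method *good* if it is a shrink, or a contraction whose new vertex becomes best or second best. We find the smallest contraction constant of the good steps in a common norm, together with an explicit norm that attains it. We then find the density of good steps that forces the simplices to converge to a point for every objective function. For runs with finitely many expansions, the critical density is exactly $1-1/(\lfloor n/2\rfloor+1)$. For arbitrary runs it is $1-2/(3n^2\ln2)+O(n^{-3})$. Both lower bounds come from actual runs on $C^\infty$ functions, which are not required to be convex. We also show that a set of Nelder–Mead matrices has the right convergence property if and only if it contains no reflection and no expansion.

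## 1. Introduction

The simplex algorithm of Nelder and Mead [1], which grew out of the method of Spendley, Hext and Himsworth [2], is a standard derivative-free tool for the problem
$$f(\mathbf x)\to\min\qquad(f:\mathbb R^n\to\mathbb R).$$
Its classical theory concerns low dimensions. Lagarias, Reeds, Wright and Wright [3] studied strictly convex functions for $n\le2$. McKinnon [4] showed that the simplices can converge to a nonstationary point. Lagarias, Poonen and Wright [5] treated the planar method without expansions.

Galántai [6–9] developed an approach that makes no assumption on $f$. Each iteration multiplies the simplex by a matrix from a finite set, so convergence becomes a question about infinite matrix products. His Assumption (A) asks for one norm in which all good steps are strict contractions. It was verified for $n\le3$ in [6], for $n\le8$ in [7], and for $n=9,10$ in [9] by a numerical search. Under (A), Theorem 5 of [9] gives convergence to a point when the density of good steps is close enough to 1. That theorem also has a version for blocks of steps.

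Three questions remain after [9].

(a) What is the smallest constant with which (A) holds?

(b) Which sets of transformation matrices have the right convergence property (RCP)? In [9], this is regarded as difficult because of the undecidability theorem of Blondel and Tsitsiklis [10].

(c) How far can the required density of good steps be lowered?

We obtain the following answers.

- The smallest constant is the positive root $\rho_n$ of $2n\lambda^n=n+\lambda+\dots+\lambda^{n-1}$ (Theorem 1). In particular, (A) holds for all $n\ge2$.
- For both the original and the ordered method, the RCP sets are exactly the sets of contraction and shrink matrices (Theorem 2).
- If there are finitely many expansions, any lower density above $1-1/(\lfloor n/2\rfloor+1)$ forces convergence to a point. At this density, convergence can fail on a $C^\infty$ function with bounded level sets (Theorem 3).
- With expansions, the critical density is $1-2/(3n^2\ln2)+O(n^{-3})$. The matching examples, for large $n$, are unbounded runs on bounded $C^\infty$ functions (Theorem 4).

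The number $\rho_2=(1+\sqrt{33})/8$ is the rate of McKinnon's example. The characteristic polynomials of one repeated step with a fixed best vertex were studied by Han, Neumann and Xu [11,12]. Theorem 1 shows that no switching among good steps gives a slower exponential rate than McKinnon's step.

Several of our tools are classical. Section 4 uses Helmert coordinates, in which a step becomes a chain of plane rotations, as in the normalized lattice filter of Gray and Markel [13]. Section 5 uses the paracontraction argument of Elsner, Koltracht and Neumann [14]; see also [15]. The divisibility argument of Section 6 is of the kind used by Świerczkowski [16] for chains of regular tetrahedra.

Sections 2 and 3 introduce the matrices and their basic properties. Sections 4 and 5 answer (a) and (b). Section 6 constructs functions that generate prescribed steps, and Section 7 answers (c). We close with open questions.

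## 2. The Two Algorithms and Their Matrices

Throughout, $n\ge2$, $N=n+1$ and $e=(1,\dots,1)^T\in\mathbb R^N$. The columns of $S^{(k)}\in\mathbb R^{n\times N}$ are the vertices after $k$ steps. We always assume that $S^{(0)}$ is non-degenerate.

The *ordered method* of [3] (Algorithm 2 of [9]) keeps the vertices $\mathbf x_1,\dots,\mathbf x_N$ so that their values satisfy $f_1\le\dots\le f_N$. Let $\mathbf c$ be the centroid of the first $n$ vertices. The points $\mathbf c-\alpha(\mathbf x_N-\mathbf c)$ with $\alpha=1,2,\frac12,-\frac12$ are the reflection, expansion, outside contraction and inside contraction points. Denote their values by $f_r,f_e,f_{oc},f_{ic}$.

- If $f_1\le f_r<f_n$, accept the reflection.
- If $f_r<f_1$, accept the expansion when $f_e<f_r$, and the reflection otherwise.
- If $f_n\le f_r<f_N$, accept the outside contraction when $f_{oc}\le f_r$.
- If $f_r\ge f_N$, accept the inside contraction when $f_{ic}<f_N$.

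When a point is accepted, $\mathbf x_N$ is discarded. The new point is inserted after all retained vertices of smaller or equal value. If no point is accepted, the simplex shrinks by the factor $\frac12$ towards $\mathbf x_1$ and is reordered.

We describe the matrices of [9] by their action on a row $x=(x_1,\dots,x_N)$:
$$xT(\alpha)P_j=(x_1,\dots,x_{j-1},v,x_j,\dots,x_n),\qquad v=c-\alpha(x_N-c),\quad c=\frac1n\sum_{i=1}^nx_i,$$
and $xT_{shr}P=\frac12(x+x_1e^T)P$, where $P$ is a permutation matrix. The set $\mathcal T$ consists of $T(\pm\frac12)P_j$ for $j\le N$, $T(1)P_j$ for $j\le n$, $T(2)P_1$, and all $T_{shr}P$.

The *original method* (Algorithm 1 of [9]) does not reorder the vertices. Its matrix set $\widetilde{\mathcal T}$ consists of $T_h(\alpha)$ and $T_h^{shr}$ for $1\le h\le N$ and the same four values of $\alpha$. The matrix $T_h(\alpha)$ replaces $x_h$ in place by $c-\alpha(x_h-c)$, where $c$ is the mean of the other entries. The shrink is $xT_h^{shr}=\frac12(x+x_he^T)$.

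For both methods, $S^{(k)}=S^{(0)}B_k$ with $B_k=X_1\cdots X_k$, where $X_i$ is the matrix of step $i$. We call a sequence of rows $x^k=x^0B_k$ an *orbit*. The rows of $S^{(k)}$ are orbits. Together with the constant orbit $e^T$, they span all orbits. Hence $S^{(k)}$ converges if and only if every orbit converges.

Each matrix $X$ acts on the differences $z=(x_2-x_1,\dots,x_N-x_1)$ by $z\mapsto zC_X$. This $C_X$ is the reduced matrix of [9]. The *good* matrices form the set
$$\mathcal G=\{T(\pm\tfrac12)P_j:\ j=1,2\}\cup\{T_{shr}P:\ P\text{ a permutation matrix}\},$$
denoted by $\widehat{\mathcal M}_2$ in [9]. Assumption (A) states that $\max_{X\in\mathcal G}\|C_X\|<1$ in some induced matrix norm.

## 3. Properties of the Transformation Matrices

For a row $x$, let $\bar x$ be its mean and put $V(x)=\sum_i(x_i-\bar x)^2$. A prime marks a quantity after one step.

**Lemma 1.** *Suppose that a nonshrink step replaces $x_h$ by $c-\alpha u$, where $u=x_h-c$. Then*
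$$x_h-\bar x=\frac nNu,\qquad \bar x'-\bar x=-\frac{1+\alpha}Nu,\qquad V(x')=V(x)-\frac nN(1-\alpha^2)u^2.\tag{1}$$
*Reflections preserve $V$, contractions do not increase it, expansions multiply it by at most $4$, and shrinks multiply it by $\frac14$. If $V(x^k)$ decays geometrically along an orbit, then all entries converge geometrically to a common limit.*

**Proof.** We have $\bar x=c+u/N$ and $V(x)=\sum_{i\ne h}(x_i-c)^2+\frac nNu^2$. The step changes $u$ into $-\alpha u$. This gives (1) and the assertions on $V$ for nonshrink steps. The shrink case is immediate. The last assertion follows because $|x_i-\bar x|\le\sqrt{V(x)}$, and every step satisfies $|\bar x'-\bar x|\le2\sqrt{V(x)}$. □

The next bound needs no information on the rate of decay.

**Lemma 2.** *Every orbit of contractions and shrinks, from $\mathcal T$ or $\widetilde{\mathcal T}$, satisfies $|\bar x^k-\bar x^0|\le9\sqrt{V(x^0)}$.*

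**Proof.** First suppose that there are no shrinks. Write $t_+=\max(t,0)$ and put
$$R_k=\max_{i\le k}\bar x^i,\qquad H_k=\sum_i(x_i^k-R_k)_+^2+2V(x^k).$$
Consider one step, with new entry $v$. By (1), $|v-\bar x|\le(\frac12+\frac1N)|u|\le|u|$ and $2V(x)-2V(x')\ge u^2$. Since $R\ge\bar x$, we obtain
$$H\ge\sum_i(x_i'-R)_+^2+2V(x').\tag{2}$$
If $R'=R$, this says $H\ge H'$.

Otherwise $R'=\bar x'=R+\delta$ with $\delta>0$. Let $s=\sum_i(x_i'-R')_+$. The positive and the negative deviations of $x'$ from its mean both have total size $s$, so $H'\le5s^2$. At least one entry of $x'$ is at least $R'$. Hence (2) gives
$$H\ge H'+2\delta s+\delta^2\ge\bigl(\sqrt{H'}+\delta/\sqrt5\bigr)^2.$$

Thus $R_k+\sqrt{5H_k}$ is nonincreasing. As $H_0\le3V(x^0)$, it follows that $\bar x^k-\bar x^0\le4\sqrt{V(x^0)}$. The same holds for the orbit $-x^k$.

A shrink moves the mean by at most $\frac12\sqrt V$ and halves $\sqrt V$. Splitting a general orbit at its shrinks gives the constant $(4+\frac12)\sum_{i\ge0}2^{-i}=9$. □

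## 4. The Best Constant in Assumption (A)

By Descartes' rule of signs, the equation
$$2n\lambda^n=n+\sum_{i=1}^{n-1}\lambda^i\tag{3}$$
has exactly one positive root $\rho=\rho_n$. Comparing the two sides at $\lambda=1$ shows that $\rho<1$. All $O$-constants below are absolute.

**Lemma 3.** *We have $\rho^n\ge n/N$, $1-\rho\le n^{-2}$, and $\ln(1/\rho)=\frac2{3n^2}+O(n^{-3})$.*

**Proof.** Equation (3) is equivalent to
$$2n(1-\rho^n)-\sum_{i=1}^{n-1}(1-\rho^i)=1.$$
Hence $N(1-\rho^n)\le1$, and $1-\rho\le\ln(1/\rho)\le\frac1n\ln(1+\frac1n)\le n^{-2}$. Substituting $1-\rho^i=i\ln(1/\rho)+O(n^{-2})$ for $i\le n$ gives $\frac12(3n^2+n)\ln(1/\rho)=1+O(1/n)$. □

Put $r=1/\rho$, $\xi=(0,r,r^2,\dots,r^n)$ and $M=T(-\frac12)P_2$. Equation (3) says that the inside contraction of $\xi$ produces the entry 1. Therefore
$$\xi M=\rho\,\xi.\tag{4}$$
For $1\le j\le n$, let $\mu_j$ be the mean of the first $j$ entries of $\xi$, and define
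$$t_j=\frac{1-\mu_j}{r^j-\mu_j},\qquad w_j=\rho^jt_j.$$
We have $0=\mu_1<\dots<\mu_n=2-r^n<1$. For $\mu<1<s$, the quotient $(1-\mu)/(s-\mu)$ decreases in both variables. Consequently,
$$\rho=t_1>\dots>t_n=\tfrac12,\qquad \rho^2=w_1>\dots>w_n=\tfrac12\rho^n\ge\tfrac13.\tag{5}$$

For a row $x$, let $m_j$ be the mean of its first $j$ entries. The Helmert coordinates
$$b_j=\sqrt{\tfrac j{j+1}}\,(x_{j+1}-m_j)\qquad(1\le j\le n)$$
satisfy $V(x)=\sum_jb_j^2$. We define
$$Q(x)=\sum_{j=1}^nw_jb_j^2,\qquad\text{so that}\qquad \tfrac13V\le Q\le\rho^2V.\tag{6}$$

**Theorem 1.** *For every $X\in\mathcal G$ and every row $x$,*
$$Q(xX)\le\rho_n^2\,Q(x).\tag{7}$$
*Consequently, the minimum of $\max_{X\in\mathcal G}\|C_X\|$ over all induced matrix norms is $\rho_n$. It is attained by the norm $\|W^{-1}CW\|_2$, where $W$ is defined by $zW=(\sqrt{w_1}\,b_1,\dots,\sqrt{w_n}\,b_n)$.*

**Proof.** For a shrink, (6) gives $Q(x')\le\rho^2V(x)/4\le\rho^2Q(x)$.

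Consider a good contraction with new entry $v$, and put $a_j=\sqrt{j/(j+1)}\,(v-m_j)$. Then
$$a_n=\pm\tfrac12b_n,\qquad b_1'=\pm a_1.\tag{8}$$
For $2\le j\le n$, both insertion positions give $x'_{j+1}=x_j$ and $m_j'=(v+(j-1)m_{j-1})/j$. Together with $m_j=m_{j-1}+(x_j-m_{j-1})/j$, this yields
$$a_{j-1}=\kappa a_j+\sigma b_{j-1},\qquad b_j'=\kappa b_{j-1}-\sigma a_j,\tag{9}$$
where $\sigma=1/j$ and $\kappa=\sqrt{1-\sigma^2}$.

We use the following identity. If $\beta$, $\varphi$, $G=\kappa\varphi+\sigma\beta$ and $D=\kappa\beta-\sigma\varphi$ are positive, then for all real $a,b$,
$$\frac G\beta b^2+\frac D\varphi a^2-\frac\beta G(\kappa a+\sigma b)^2-\frac\varphi D(\kappa b-\sigma a)^2
=\kappa\sigma\beta\varphi\Bigl(\frac\beta G-\frac\varphi D\Bigr)\Bigl(\frac b\beta-\frac a\varphi\Bigr)^2.\tag{10}$$
It is verified by comparing the coefficients of $a^2$, $ab$ and $b^2$.

Let $\beta,\varphi,G,D$ be the values of $b_{j-1},a_j,a_{j-1},b_j'$ in the particular step (4). They are positive, and they satisfy the required relations by (9). In this step $a_i=t_ib_i$ and $b_i'=\rho b_i$. Thus
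$$\frac\beta G=\frac1{t_{j-1}}\ge1\ge\frac{t_j}\rho=\frac\varphi D,$$
and the right side of (10) is nonnegative. For an arbitrary row and an arbitrary good contraction, we conclude that
$$\frac{a_{j-1}^2}{t_{j-1}}+\frac{t_j}\rho\,b_j'^2\le t_{j-1}b_{j-1}^2+\frac\rho{t_j}\,a_j^2.$$
Multiply by $\rho^{j-1}$ and sum over $j=2,\dots,n$. The terms containing $a_2,\dots,a_{n-1}$ cancel, leaving
$$a_1^2+\rho^{-2}\sum_{j=2}^nw_jb_j'^2\le\sum_{j=1}^{n-1}w_jb_j^2+2\rho^na_n^2.$$
By (5) and (8), the left side is $\rho^{-2}Q(x')$ and the right side is $Q(x)$. This proves (7), which is equivalent to $\|W^{-1}C_XW\|_2\le\rho$.

Finally, $\rho$ is an eigenvalue of $C_M$ by (4). Hence $\|C_M\|\ge\rho$ in every induced norm. □

For Section 7 we must return from $Q$ to $V$. The factor 3 in (6) would spoil the leading constant of the critical density. The next lemma reduces the loss to $1+O(1/n)$.

**Lemma 4.** *After any $k$ consecutive good contractions,*
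$$V(x^k)\le(1+210/n)\,\rho^{2k}\,V(x^0).$$

**Proof.** For $n<100$, this follows from (6) and (7). Let $n\ge100$. For a row $x$, put $y_i=x_i-\bar x$ and $Y^2=\sum_{i\ge2}y_i^2$.

Since $\mu_j\le\frac{j-1}jr^j$, we have $1-t_j\le j(1-\rho^j)$. By Lemma 3,
$$1-w_j\le(j+1)(1-\rho^j)\le j(j+1)/n^2.$$
Also $j(x_{j+1}-m_j)=jy_{j+1}+\sum_{i>j}y_i$. Therefore
$$V(x)-Q(x)\le\frac1{n^2}\sum_{j=1}^n\Bigl(jy_{j+1}+\sum_{i>j}y_i\Bigr)^2\le4Y^2.\tag{11}$$

Now apply $n$ good contractions to $x$, obtaining a row $\tilde x$. They discard $x_N,\dots,x_2$ in this order. Let $\mathbf u=(u_1,\dots,u_n)$ list their values of $u$. By (1),
$$|y_{N+1-i}|\le\frac nN|u_i|+\frac{3\sqrt n}{2N}\|\mathbf u\|_2\qquad(1\le i\le n).$$
Hence $Y\le\frac{5n}{2N}\|\mathbf u\|_2$. Since $V(x)-V(\tilde x)=\frac{3n}{4N}\|\mathbf u\|_2^2$, inequality (11) gives
$$V(x)-Q(x)\le34\bigl(V(x)-V(\tilde x)\bigr).\tag{12}$$

We may assume $V(x^0)=1$. Put $U_k=\rho^{-2k}V(x^k)$ and $\tau=\rho^{-2n}$. Lemma 3 gives $\tau\le1+2.01/n$, so $34-33\tau>\frac13$. By Lemma 1, $U_k\le\tau$ for $k\le n$. From (12) and $Q(x^k)\le\rho^{2k}$ we obtain
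$$U_{k+n}\le\tau(33U_k+1)/34.$$
Induction now gives $U_k\le\tau/(34-33\tau)\le1+210/n$. □

## 5. The Sets with the Right Convergence Property

A set of matrices has the RCP if $X_1\cdots X_k$ converges for every sequence of factors from the set.

**Theorem 2.** *Let $\mathcal M\subseteq\mathcal T$ or $\mathcal M\subseteq\widetilde{\mathcal T}$.*

*(i) $\mathcal M$ has the RCP if and only if it contains no reflection and no expansion matrix.*

*(ii) All infinite products from $\mathcal M$ converge to limits of the form $we^T$ if and only if $\mathcal M\subseteq\mathcal G$ (ordered method), or $\mathcal M$ consists of shrinks (original method).*

**Proof.** (i) A reflection or expansion matrix $X$ satisfies $|\det X|\ge1$ and $X\ne I$. If $X^k\to Z$, then $Z$ is nonsingular and $ZX=Z$, a contradiction.

Conversely, consider an orbit of contractions and shrinks. The sequence $V(x^k)$ is nonincreasing, with some limit $V_\infty$. If $V_\infty=0$, apply Lemma 2 to the tails of the orbit. It shows that $\bar x^k$ is a Cauchy sequence, so $x^k$ converges to a constant row.

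Let $V_\infty>0$. Then there are finitely many shrinks, and we may omit an initial segment containing them. Label the entries, giving each new entry the label of the one it replaces. Let $y^k$ be the vector of deviations from the mean, indexed by labels. A contraction of label $h$ acts linearly on vectors with sum zero. By Lemma 1, it is nonexpansive in the Euclidean norm and fixes each such vector with $y_h=0$. By (1), the deviation of the replaced entry tends to zero as $k\to\infty$.

Let $y^*\ne0$ be an accumulation point of $y^k$. Let $J$ be its support, and put $\eta=\min_{i\in J}|y_i^*|$. Choose $K$ such that $\|y^K-y^*\|_2<\eta/2$ and all entries replaced later have deviation less than $\eta/2$ in modulus.

Whenever $k\ge K$ and $\|y^k-y^*\|_2<\eta/2$, the next replaced label lies outside $J$. That step fixes $y^*$, so it does not increase the distance to $y^*$. By induction, $y^k\to y^*$, and the entries with labels in $J$ are never replaced after step $K$.

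Taking one such entry shows that $\bar x^k$ converges. All entries with labels outside $J$ tend to $\lim\bar x^k$. This settles the original method. In the ordered method, the position of a retained entry never decreases. The labels in $J$ therefore eventually occupy fixed positions, and $x^k$ converges again.

(ii) For the stated sets, $V(x^k)\to0$ by Theorem 1 or Lemma 1. Hence every orbit tends to a constant row. Any other contraction matrix leaves two coordinates unchanged, so its powers cannot tend to $we^T$. □

**Corollary 1.** *For either method and any $f$, the simplex sequence converges if only finitely many reflections and expansions are accepted. The limit need not be a single point.*

## 6. Functions That Generate a Prescribed Product

A divergent matrix product gives a counterexample only if some function makes the algorithm generate it. From now on we consider the ordered method.

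Call a sequence $(X_k)$ *admissible* if it has the following two properties:

- Every factor is $T(-\frac12)P_j$ with $j\le n$, or $T(1)P_j$ with $2\le j\le n$, or $T(2)P_1$.
- Every expansion is followed by an inside contraction.

The *trial points* of a step are its reflection point and its accepted point. A reflection step has only one trial point. We identify the point $S^{(0)}p$ with its column $p$ of barycentric coordinates.

**Lemma 5.** *Let $n\ge3$ and let $(X_k)$ be admissible. If $n\in\{3,6\}$, assume that it contains no expansion. Then the initial vertices and all trial points are pairwise distinct.*

**Proof.** All barycentric coordinates are rational. For a prime $\ell$, let $|\cdot|_\ell$ be the $\ell$-adic absolute value, extended to columns by taking the maximum. Put
$$\lambda_c=|1/(2n)|_\ell,\qquad\lambda_r=|2/n|_\ell,\qquad\lambda_e=|3/n|_\ell.$$
Choose $\ell$ according to the first applicable case.

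- If $n$ has a prime factor $\ell\ge5$, then $\lambda_c=\lambda_r=\lambda_e>1$.
- If $4\mid n$, take $\ell=2$. Then $\lambda_r\ge2$, $\lambda_e=2\lambda_r$ and $\lambda_c=4\lambda_r$.
- Otherwise $n=3^b$ or $n=2\cdot3^b$ with $b\ge1$. Take $\ell=3$. Then $\lambda_c=\lambda_r=3^b$ and $\lambda_e=3^{b-1}$. If expansions occur, $b\ge2$.

In each case, $|(1+\alpha)/n|_\ell>\max(1,|\alpha|_\ell)$ for every coefficient $\alpha$ in use.

Let $h_k$ be the norm of the sum of the first $n$ vertices before step $k$. We claim that all current vertices have norm at most $h_k$. This holds for $k=1$, where $h_1=1$. If it holds for $k$, the ultrametric inequality shows that the trial point with coefficient $\alpha$ has norm exactly
$$|(1+\alpha)/n|_\ell\,h_k>h_k.$$
The accepted point enters the first $n$ positions, and it is the unique vertex of largest norm. Its norm is therefore $h_{k+1}$, which proves the claim.

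All trial points of step $k$ thus have norms in $(h_k,h_{k+1}]$, with one exception. If $\ell=3$ and step $k$ is an expansion, its reflection point has norm $3h_{k+1}$. In that case, both trial points of the next step have the larger norm $3^bh_{k+1}$.

So the trial points of each step have larger norms than all earlier points. Two trial points of the same step differ because the simplex is non-degenerate. □

**Lemma 6.** *In addition to the assumptions of Lemma 5, let $(X_k)$ be periodic, with product $\Pi$ over one period. Suppose that:*

*(i) Every initial vertex is discarded during the first period, except possibly the first vertex, which then stays first.*

*(ii) For every column $p$, the sequence $\Pi^mp$ either converges or tends to infinity in norm.*

*Then there is a bounded nonnegative $f\in C^\infty(\mathbb R^n)$ on which the ordered method, started from $S^{(0)}$, generates $(X_k)$. If $\Pi^m$ converges, $f$ can instead be chosen with bounded level sets.*

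**Proof.** Call the exceptional vertex in (i), if there is one, *permanent*. Let $\Omega$ consist of the initial vertices and all trial points. Advancing by one period multiplies barycentric coordinates on the left by $\Pi$. Thus $\Omega$ is a finite union of sequences $(\Pi^mp)_{m\ge0}$. By (ii), every accumulation point of $\Omega$ is fixed by $\Pi$.

If $p\in\Omega$ is not permanent, then $\Pi p$ is a later trial point, so $\Pi p\ne p$ by Lemma 5. Hence $p$ is isolated in $\Omega$. Choose a compactly supported $C^\infty$ function $\psi_p\ge0$ that equals 1 at $p$ and vanishes on the rest of $\Omega$.

For a strictly decreasing positive sequence $(\varepsilon_k)$, assign values $\gamma_p$ as follows.

- The vertex discarded at step $k$ receives $\varepsilon_k$. A permanent vertex receives 0.
- If step $k$ is an inside contraction, its reflection point receives $2\varepsilon_k$.
- If step $k$ is an expansion, its reflection point receives the mean of the values of the expansion point and the previous first vertex.

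By (i) and periodicity, every point receives a value. Retained vertices keep their relative order, and the last vertex is always the one discarded. The values therefore increase strictly along the columns of every $S^{(k)}$.

At an inside contraction we have $f_{ic}<f_N<f_r$. At a reflection we have $f_1<f_r<f_n$. At an expansion we have $f_e<f_r<f_1$. These are the comparisons required by Section 2, and the insertion positions are the prescribed ones.

Associate with step $k$ its discarded vertex and its rejected reflection point, if any. Their values are at most $2\varepsilon_k$. Choose $\varepsilon_k$ so small that $2\varepsilon_k\|\psi_p\|_{C^k}\le2^{-k}$ for both points. Then the sum $f=\sum_p\gamma_p\psi_p$ over the nonpermanent points is bounded and $C^\infty$, and it takes the assigned values on $\Omega$.

If $\Pi^m$ converges, then $\Omega$ is bounded. We may then add a nonnegative smooth function that vanishes on $\Omega$ and tends to infinity at infinity. □

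## 7. Critical Densities for the Simplex Sequence

Let $g_k$ be the number of good steps among the first $k$ steps of a run, and put
$$\theta=\liminf_{k\to\infty}g_k/k.$$
We say that the run *converges linearly to a point* if all vertices converge geometrically to one limit.

### 7.1. Finitely Many Expansions

Put $\nu=\lfloor n/2\rfloor$.

**Lemma 7.** *Suppose that a block of $\ell$ steps contains no expansion and has $g$ good steps. If $g>\nu(\ell-g)+2\nu$, then the block strictly decreases $V(x)$ for every nonconstant row $x$.*

**Proof.** Suppose that the block preserves $V(x)>0$. By Lemma 1, it has no shrink, and every contraction has $u=0$. The steps with $u\ne0$ are thus reflections. Their number $m$ is at most $\ell-g$.

These reflections divide the block into $m+1$ phases, some of which may have no steps. Within a phase the entries are only permuted. Let $d_i$ be the number of entries equal to the mean in phase $i$, for $0\le i\le m$. At least two entries differ from the mean, so $d_i\le n-1\le2\nu$.

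Phase $i$ contains at most $d_i$ good steps. To see this, consider the last entry that differs from the mean. Its position is at least 2, and it is not discarded during the phase. The number of entries behind it is initially at most $d_i$. This number never increases, and each good step decreases it by one.

Next consider the reflection between phases $i$ and $i+1$. The means before and after it are $c+u/N$ and $c-u/N$. The discarded entry $c+u$ and the new entry $c-u$ differ from these respective means. Thus $d_i$ and $d_{i+1}$ count disjoint subsets of the $n$ retained entries. If these subsets exhaust the retained entries, whose mean is $c$, then they have equal size and $n$ is even. In every case,
$$d_i+d_{i+1}\le2\nu.$$
It follows that
$$2g\le2\sum_{i=0}^md_i=d_0+d_m+\sum_{i<m}(d_i+d_{i+1})\le4\nu+2\nu(\ell-g),$$
contrary to the hypothesis. □

**Theorem 3.** *Let $n\ge2$.*

*(i) For any $f$, a run with finitely many expansions and $\theta>\nu/(\nu+1)$ converges linearly to a point.*

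*(ii) For every $S^{(0)}$, there is an $f\in C^\infty(\mathbb R^n)$ with bounded level sets whose run has no expansions or shrinks, satisfies $g_k/k\to\nu/(\nu+1)$, and does not converge. Its diameters do not tend to zero.*

**Proof.** (i) Omit an initial segment containing all expansions. Choose $\ell$ and $\theta'$ with
$$\frac\nu{\nu+1}\Bigl(1+\frac2\ell\Bigr)<\theta'<\theta,$$
and divide the run into blocks of length $\ell$. The blocks with more than $\theta'\ell$ good steps have lower density at least $\theta-\theta'$.

Each of these blocks satisfies Lemma 7. There are finitely many possible blocks, and the set of rows with $\bar x=0$ and $V(x)=1$ is compact. Hence they all multiply $V$ by at most one constant $q<1$. The other blocks do not increase $V$. Lemma 1 completes the proof.

(ii) Let $j_0=N-2\nu$, so that $j_0=1$ for even $n$ and $j_0=2$ for odd $n$. Repeat the steps of
$$\Gamma=\bigl(T(-\tfrac12)P_{j_0}\bigr)^{\nu}\,T(1)P_{N-\nu}.$$
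This sequence is admissible, and its good steps have density $\nu/(\nu+1)$. For even $n$, consider the row
$$\eta=(\underbrace{1,\dots,1}_{\nu},\,-N,\,\underbrace{-1,\dots,-1}_{\nu}).$$
For odd $n$, put an additional entry 0 in front.

The mean of $\eta$ is $-1$. The $\nu$ contractions therefore have $u=0$, and they move the entries $-1$ ahead of the entries $1$. The entry $-N$ is then reflected about $c=0$ and inserted between the two groups. Thus $\eta\Gamma=-\eta$. This orbit does not converge, and its $V$ is a positive constant. It remains to find $f$.

Let $n\ge3$. We show that $\Gamma^{2m}$ converges. Modulo constant rows, $\Gamma$ is nonexpansive in the Euclidean norm $\sqrt V$. This quotient space is therefore the direct sum of two invariant subspaces: on the first $\Gamma$ is an isometry, and on the second its powers decay geometrically. Rows representing the second subspace have convergent orbits by Lemma 1.

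For a row $x$ representing the first subspace, all contractions have $u=0$. During $\Gamma^2$, the $2\nu$ contracted entries complete one cycle and keep their values. For odd $n$, the first entry stays fixed. The remaining entry is reflected twice about the same centroid. Hence $x\Gamma^2=x$.

So $\Gamma^{2m}$ converges. The same description shows that $\Pi=\Gamma^2$ satisfies condition (i) of Lemma 6, and that lemma supplies $f$.

For $n=2$, affine invariance allows us to take
$$S^{(0)}=\begin{pmatrix}1&-3&-1\\1&1&-2\end{pmatrix},\qquad f(s,t)=t^2+\chi(s),$$
where $\chi$ is smooth and convex, vanishes on $[-3,3]$, and tends to infinity as $|s|\to\infty$. The first step rejects $(-1,4)$ and inserts the inside contraction $(-1,-\frac12)$ in position 1. The second inserts the reflection $(3,-\frac12)$ in position 2. Thus $S^{(2)}=\operatorname{diag}(-1,-\frac12)S^{(0)}$. This diagonal map preserves all comparisons in the strip $|s|\le3$, so the two steps repeat forever. □

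### 7.2. Arbitrary Runs

**Theorem 4.** *Put $\delta_n=2/(3n^2\ln2)$. There are absolute constants $C$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(i) For any $f$, a run with $\theta>1-\delta_n+Cn^{-3}$ converges linearly to a point.*

*(ii) For every $S^{(0)}$, there is a bounded $f\in C^\infty(\mathbb R^n)$ whose run has $\theta\ge1-\delta_n-Cn^{-3}$ and unbounded simplex diameters.*

**Proof.** (i) Let $n\ge100$ and $K_n=1+210/n$. Apply Lemma 4 to each maximal string of good contractions, and Lemma 1 to all other steps. Charge the factor $K_n$ of each string to the step preceding it, if there is one. A shrink then contributes at most $K_n/4\le\rho^2$, and a step outside $\mathcal G$ contributes at most $4K_n$. Hence
$$V(x^k)\le K_n(4K_n)^{k-g_k}\rho^{2g_k}V(x^0).$$
The right side decays geometrically if
$$1-\theta<\frac{2\ln(1/\rho)}{\ln(4K_n)+2\ln(1/\rho)}=\delta_n+O(n^{-3}),$$
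where the equality follows from Lemma 3. Now apply Lemma 1.

(ii) For an integer $L\ge n^2$, to be chosen below, repeat the admissible sequence
$$\Pi=T(2)P_1\,\bigl(T(-\tfrac12)P_2\bigr)^{L-n}\bigl(T(-\tfrac12)P_1\bigr)^n.$$
The expansion point enters position 1 and stays there for $L-n$ steps. The last $n$ steps move it to position $N$, ready for the next expansion. We locate the eigenvalues of $\Pi$.

At the start of a period, use the coordinates $\zeta_i=x_i-x_N$, $1\le i\le n$. Write $\bar\zeta$ for their mean and $\mathbf 1$ for the row of $n$ ones. After the expansion, the differences between the other $n$ entries and the new entry are $\zeta-3\bar\zeta\mathbf 1$. Each of the $L$ contractions retains the expansion entry and acts on these differences by
$$\zeta A=\Bigl(\tfrac12\zeta_n+\tfrac1{2n}\sum_{i<n}\zeta_i,\ \zeta_1,\dots,\zeta_{n-1}\Bigr).$$
Modulo constant rows, $\Pi$ is therefore the map
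$$\zeta\mapsto(\zeta-3\bar\zeta\mathbf 1)A^L.\tag{13}$$

In the variables $\omega_i=\rho^i\zeta_i$, the map $\rho^{-1}A$ becomes
$$\omega\mapsto\Bigl(\sum_iq_i\omega_i,\ \omega_1,\dots,\omega_{n-1}\Bigr),\qquad q_i=\frac{r^i}{2n}\ \ (i<n),\quad q_n=\frac{r^n}2.$$
The weights sum to 1 by (3).

Suppose that $\omega\ge0$ has sum $s$. Each new entry is at least half the discarded one, so the sum stays at least $s/2$ during the next $n$ steps. Since all $q_i\ge1/(2n)$, each of these $n$ new entries is at least $s/(4n)$. Thus the $n$th power of this map forms convex combinations with all weights at least $1/(4n)$. It multiplies $\max\omega-\min\omega$ by at most $\frac34$.

Consequently, the powers converge to a map $\omega\mapsto\pi(\omega)\mathbf 1$, where $\pi$ is a convex combination of the coordinates. After $L\ge n^2$ steps, the error is at most $2(\frac34)^n\|\omega\|_\infty$. Moreover, $\rho^i=1+O(1/n)$ for $i\le n$. So the map (13) equals $\rho^L(K+E)$, where
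$$\zeta K=\bigl(\pi(\zeta)-3\bar\zeta\bigr)\mathbf 1,\qquad\|E\|=O(1/n).$$
Here the operator norm is induced by the maximum norm on rows, and the bound is uniform in $L$.

The map $K$ has rank one, $\|K\|\le4$ and $K^2=-2K$. Therefore
$$(\lambda I-K)^{-1}=\frac1\lambda\Bigl(I+\frac K{\lambda+2}\Bigr).$$
By the Neumann series, the eigenvalues of $K+tE$, $0\le t\le1$, lie in two discs of radius $O(1/n)$ centered at $0$ and $-2$. For large $n$ these discs are disjoint. By continuity in $t$, the map $K+E$ has exactly one eigenvalue in the second disc, counted with multiplicity.

Now take
$$L=\Bigl\lfloor\frac{\ln2-C_1/n}{\ln(1/\rho)}\Bigr\rfloor=\frac{3\ln2}2\,n^2+O(n),$$
with a sufficiently large absolute constant $C_1$. Since $\frac32\ln2>1$, we have $L\ge n^2$ for large $n$. Also $\frac12e^{C_1/n}\le\rho^L\le1$. Hence $\Pi$ has one simple eigenvalue of modulus greater than 1, the simple eigenvalue 1 belonging to $e^T$, and all other eigenvalues in the open unit disc.

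This gives condition (ii) of Lemma 6. Condition (i) holds because the first $n+1$ steps discard all initial vertices. For $n\ge7$, the assumptions of Lemma 5 hold as well, so some bounded $C^\infty$ function generates the sequence. The orbit of the dominant left eigenvector has unbounded $V$, so the diameters are unbounded. Finally, $1-\theta=1/(L+1)=\delta_n+O(n^{-3})$. □

**Remark 1.** The block version of Theorem 5 of [9] counts blocks of $\ell$ steps whose reduced product has norm at most $q$. Take the norm of Theorem 1 and $q=\rho^\ell$. In the last example, every block without an expansion qualifies, and these blocks have density at least $1-\ell/(L+1)$. With this norm and this $q$, no fixed block length therefore allows a density requirement that stays away from 1 as $n$ grows.

## 8. Conclusions and Open Questions

Assumption (A) holds in every dimension $n\ge2$, and repeated inside contraction with a fixed best vertex determines its best constant. The contractions and shrinks form the unique maximal RCP set of each method.

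The density condition, however, has to be severe when nothing is assumed about $f$. One reflection for every $\lfloor n/2\rfloor$ good steps can prevent convergence. For large $n$, one expansion for about $\frac32n^2\ln2$ good steps can make the simplices unbounded. Both ratios are optimal, the first exactly and the second up to $O(n)$.

Three questions remain open.

1. What are the critical densities for convex functions? Our planar example in Theorem 3 is convex, but Lemma 6 does not provide convexity.
2. Does the leading constant in Theorem 4 remain optimal for smooth functions with bounded level sets?
3. What is the exact convergence region when separate frequencies are prescribed for reflections, expansions and shrinks?
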